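# EXPONENTIAL MESH DEPENDENCE OF A DUAL ALGORITHM IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one uniformly convex, state constrained control problem on which the undamped dual algorithm of Hager and Ianculescu terminates, but only after at least $2^N$ iterations. Here the initial guess is zero, the elements are linear splines on $N$ equal intervals, and $N$ is any sufficiently large odd multiple of 27. The state dimension is large, but neither it nor the data depend on $N$. For a class of problems with rational data, we also determine, up to finitely many exceptions, which sets of these meshes occur as the set where the algorithm terminates.

**Key words.** duality, optimal control, state constraints, active sets, mesh dependence, lower bounds

**TABLE OF CONTENTS**

1. Introduction
2. The method
3. Linear splines
4. Threshold units
5. Cellular automata
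6. Lower bounds
7. Control constraints

Appendix. Bounded machines

References

## 1. Introduction.

Hager and Ianculescu [9] approximate a control problem by maximizing its dual functional over a finite element space. The dual integrand is defined piecewise. Their algorithm [9, (11.3)] freezes the piece in use at each time, maximizes the resulting functional, and repeats. They prove a local quadratic convergence theorem on a fixed mesh. They also report that a control constrained example takes five iterations on every mesh, and that in their experiments convergence appeared not to depend on the initial guess.

We ask how much of this observed behavior can be proved when state constraints are present. For linear splines on $N$ equal intervals, where $N$ is a large odd multiple of 27, we obtain the following results:

(1) For each $\omega>1$, there is a fixed problem on which the algorithm, started from zero, terminates after at least $\omega^N$ iterations. Within the class (P) of § 2, the property holds on an open set of data. A terminating run in this class has at most $2^{nN}$ iterations, where $n$ is the state dimension, so the order $2^{\Theta(N)}$ is sharp.

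(2) The lower bound persists when the initial guess is the interpolant of the exact dual solution. If 81 divides $N$, it also persists when the guess is the exact discrete solution on $N/3$ intervals.

(3) For problems (P) with rational data, consider the set of meshes on which the run from zero terminates. Up to finitely many exceptions, the sets that occur are precisely those decidable in space $O(N)$.

(4) After one state and one bounded control are added, the control error in the run from zero stays at least 1 for $\omega^N$ iterations, and the algorithm still terminates.

The iteration is a full-step semismooth Newton method, and for (P) it is a form of the primal-dual active set method. Hintermüller, Ito and Kunisch [11] prove global convergence of that method for M-matrices, and Hintermüller and Ulbrich [12] establish a local mesh independence principle which applies to control constraints. Cycles for particular finite dimensional problems are given by Ben Gharbia and Gilbert [2], Curtis, Han and Robinson [4], and Han and Curtis [10]. Globally convergent dual methods are developed by Hager and Hearn [8] and Wachsmuth [16].

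The closest work on mesh dependence is that of Papadopoulos and Hintermüller [14]. For obstacle problems, they prove that nodes leave the active set one layer at a time, and they observe that the iteration count doubles when the mesh is halved. This growth is exponential in the refinement level, but linear in $N$. In their obstacle experiments, a coarse mesh initial guess removes it. We know of no earlier superpolynomial lower bound for the discretizations of a single problem.

The idea of making an optimization algorithm carry out a computation appears in Adler, Papadimitriou and Rubinstein [1] and Fearnley and Savani [5]. There the computation is written into an instance whose size grows. That is impossible here, since finitely many numbers must serve for all meshes and the coupling between intervals is dictated by the mass matrix. Instead we make the iteration run a cellular automaton on the mesh. We borrow threshold logic from McCulloch and Pitts [13], the cycle of resting, firing and recovering from Greenberg and Hastings [7], and the cellular simulation of Turing machines from Smith [15]. The automaton is started by an overshoot of the spline projection, a relative of the Gibbs phenomenon studied by Foster and Richards [6].

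Our examples have many state variables. We make no claim about the four test problems in [9], about elements of higher degree, or about iterations with a line search.

## 2. The method.

Inequalities between vectors are componentwise, $\|\cdot\|$ is the $\mathscr L^2$ norm on $[0,1]$, and $|\cdot|_\infty$ is the maximum norm. Consider the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}&& C(x,u)=g\cdot(x(0)+x(1))+\tfrac12\|x+f\|^2+\tfrac12\|u+B^Td\|^2\\
&\text{subject to}&& x'=Bu,\qquad x(t)\ge 0\ \text{ for all } t\in[0,1].
\end{aligned}
$$

Here $B$ is a constant invertible $n\times n$ matrix, $f,g\in R^n$, and $d:[0,1]\to R^n$ is continuous and piecewise linear, with corners only at $t_1=1/6$ and $t_2=5/6$. Thus (P) is described by finitely many numbers, its *data*. We always impose the

NONDEGENERACY ASSUMPTION. *$f>0$, $g>0$, $d'<f$ almost everywhere, $d(0)<g$ and $-d(1)<g$.*

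For feasible $(x,u)$, integration by parts gives

$$
C(x,u)-C(0,0)=\tfrac12\|x\|^2+\tfrac12\|u\|^2+\int_0^1(f-d')\cdot x\,dt+(g-d(0))\cdot x(0)+(g+d(1))\cdot x(1).
$$

Hence the solution is $x=u=0$. The state constraints are independent and of first order, and their multipliers are strictly positive.

Attach an absolutely continuous multiplier $p$ to the differential equation. Pointwise minimization, as in [9, § 8], shows that the dual functional is

$$
L(p)=C(0,0)-\tfrac12\|(p'-f)_+\|^2-\tfrac12\|B^T(p-d)\|^2
$$

on $K=\{p: p(0)\le g,\ -p(1)\le g\}$, and is $-\infty$ off $K$. Its maximizer is $d$. The primal pair associated with $p$ is $x=(p'-f)_+$, $u=B^T(p-d)$.

Let $h=1/N$, and call $[(j-1)h,jh]$ *cell* $j$. Let $\mathscr S_h$ be the space of continuous $R^n$-valued functions that are linear on each cell, and let $Dp(j)$ be the slope of $p$ on cell $j$. The dual approximation $p_h$ maximizes $L$ over $K\cap\mathscr S_h$. Comparison with the interpolant of $d$ shows that its primal error is $O(h^{3/2})$, as in [9, Thm. 10.2].

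For $p\in\mathscr S_h$, define

$$
S(p)=\{(i,j): Dp_i(j)\ge f_i\}.
$$

Given a set $T$ of pairs $(i,j)$, let $P(T)$ be the unique minimizer over $K\cap\mathscr S_h$ of

$$
Q_T(p)=\frac h2\sum_{(i,j)\in T}(Dp_i(j)-f_i)^2+\frac12\|B^T(p-d)\|^2 .
$$

The algorithm of [9] is

$$
p^{\nu+1}=P(T^\nu),\qquad T^\nu=S(p^\nu). \tag{2.1}
$$

We write $\Phi(T)=S(P(T))$, so that $T^{\nu+1}=\Phi(T^\nu)$. The gradients of $Q_{S(p)}$ and $-L$ agree at $p$. By convexity, $p_h$ is therefore the unique fixed point of (2.1).

Let $\kappa(N,p^0)$ be the first $\nu$ for which $p^\nu=p_h$, or $\infty$ if there is none. Since there are $2^{nN}$ sets $T$, either $\kappa\le 2^{nN}$ or the iterates enter a nontrivial cycle. Our main results follow.

THEOREM 2.1. *Given $\omega>1$, there exist integers $n$ and $M_0$ and a nonempty open set of data for* (P) *with the following property. If $M\ge M_0$ is odd and $N=27M$, then*

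$$
\omega^N\le\kappa(N,p^0)\le 2^{nN}
$$

*for each of these initial guesses:*

(i) *$p^0=0$;*

(ii) *$p^0$ is the nodal interpolant of the dual solution;*

(iii) *$p^0=p_{3h}$, provided 3 divides $M$.*

THEOREM 2.2. *For a set $X$ of odd positive integers, the following are equivalent:*

(a) *A deterministic Turing machine decides whether $M\in X$ in space $O(M)$.*

(b) *There is a problem* (P) *with rational data such that, for all sufficiently large odd $M$, $\kappa(27M,0)<\infty$ if and only if $M\in X$.*

For example, there is a problem on which, for large odd $M$, the algorithm terminates when $M$ is prime and cycles otherwise.

COROLLARY 2.3. *No algorithm decides, from rational data for* (P), *whether $\kappa(27M,0)<\infty$ for all sufficiently large odd $M$.*

Theorem 2.1 concerns termination: in its proof, the iterates after the initial guess lie within $O(h)$ of $d$. The next theorem concerns accuracy.

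THEOREM 2.4. *Given $\omega>1$, there is a uniformly convex problem, obtained from a problem* (P) *by adding a periodic scalar state and a scalar control $w$ with two bounds, that has the following property. For all sufficiently large odd $M$ and $N=27M$, the algorithm of* [9] *with linear splines and initial guess zero terminates, but its controls $w^\nu$ and the optimal control $w^*$ satisfy*

$$
|w^\nu(t)-w^*(t)|\ge1\qquad\text{for all } t\in[0,1]\text{ and } 0\le\nu\le\omega^N .
$$

The discrete problems themselves are easy. For a fixed problem (P), $-L$ is strongly convex on $\mathscr S_h$, with a Lipschitz gradient and condition number $O(N^2)$. Gradient projection therefore gains a digit every $O(N^2)$ steps.

## 3. Linear splines.

Let $\Pi$ be the $\mathscr L^2$ projection onto the linear splines, and set

$$
\rho=2-\sqrt3,\qquad \tau=\frac{h^2}{6\sqrt3-6}.
$$

We identify $\mu\in R^N$ with a step function, and define the scalar spline $Z\mu$ by

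$$
\int_0^1(Z\mu)\,q\,dt=\tau\int_0^1\mu\,q'\,dt\qquad\text{for every linear spline } q.
$$

Both $\Pi$ and $Z$ act componentwise on vectors. We also need two sequences on the integers. For $j\ge1$, let

$$
r(0)=1,\quad r(\pm j)=\tfrac12(3+\sqrt3)(-\rho)^j,\qquad
\gamma(0)=0,\quad\gamma(\pm j)=\pm\bigl(1-\tfrac34(-\rho)^j\bigr).
$$

To four places, $r(1)=-0.6340$, $r(2)=0.1699$ and $r(3)=-0.0455$. Moreover $\sum|r(j)|<3$. Convolution is denoted by $*$, and vectors are extended by zero. A cell is *interior* if it lies in $[1/10,9/10]$.

LEMMA 3.1. *We have $|Z\mu|_\infty=O(h)|\mu|_\infty$ and $|DZ\mu|_\infty=O(1)|\mu|_\infty$. If $\mu$ is supported on interior cells, then*

$$
|DZ\mu-r*\mu|_\infty=O(h^2)|\mu|_\infty .
$$

*If $t_0$ is the midpoint of an interior cell $j_0$ and $q(t)=|t-t_0|$, then $|\Pi q-q|_\infty=O(h)$ and*

$$
D\Pi q(j)=\gamma(j-j_0)+O(h^2).
$$

*The constants are absolute.*

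*Proof.* The mass matrix is $hH$, where $6H$ is tridiagonal with diagonal $(2,4,\dots,4,2)$ and off-diagonal entries 1. By diagonal dominance, $|H^{-1}|_\infty\le6$. The nodal values of $Z\mu$ are $(\tau/h)H^{-1}y$, where $y_i=\mu(i)-\mu(i+1)$. This gives the first two bounds.

Suppose that $y$ is supported on nodes of interior cells. Since $\rho+\rho^{-1}=4$, the vector

$$
z_i=\sqrt3\sum_j(-\rho)^{|i-j|}y_j \tag{3.1}
$$

satisfies $Hz=y$ except in the first and last rows, where the residual is $O(\rho^{N/10})|y|_\infty$. Hence $H^{-1}y=z+O(h^2)|y|_\infty$. Taking differences, the assertion about $DZ$ follows from the identity

$$
\sqrt3\left[2(-\rho)^{|j|}-(-\rho)^{|j+1|}-(-\rho)^{|j-1|}\right]=(6\sqrt3-6)\,r(j).
$$

Finally, let $q_I$ interpolate $q$. The function $q_I-q$ is a tent of height $h/2$ on cell $j_0$. Its integral against each of the two hat functions meeting that cell is $h^2/8$. By (3.1), up to $O(h^2)$, its projection has slope 0 on cell $j_0$ and slope $\pm\frac34(-\rho)^j$ on cell $j_0\pm j$. Since $\Pi q=q_I-\Pi(q_I-q)$, the proof is complete. □

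LEMMA 3.2. *A function $p$ minimizes $Q_T$ over $\mathscr S_h$ if and only if there exists $\mu$, vanishing off $T$, such that*

$$
p=\Pi d+(BB^T)^{-1}Z\mu,\qquad Dp+\tau\mu=f\ \text{ on } T. \tag{3.2}
$$

*If this $p$ lies in $K$, then $\Phi(T)$ consists of the pairs in $T$ where $\mu\le0$ and the pairs outside $T$ where $Dp\ge f$.*

*Proof.* Define $\mu$ on $T$ by the second equation. The stationarity condition for $Q_T$ then reads

$$
\int_0^1 BB^T(p-d)\cdot q\,dt=\tau\int_0^1\mu\cdot q'\,dt\qquad\text{for all } q\in\mathscr S_h,
$$

which is the first equation. The last assertion follows from the definition of $S$. □

## 4. Threshold units.

Let $N=27M$ with $M$ odd. Then $t_1$ and $t_2$ are the midpoints of the cells

$$
j_1=(9M+1)/2,\qquad j_2=j_1+18M .
$$

Fix a finite set of *units* and a matrix $W=(W_{kl})$ indexed by the units. The matrix need not be symmetric. Each unit $k$ has two state components $x_k,\hat x_k$, with multipliers $p_k,\hat p_k$. Put $\eta=1/50$, and introduce coordinates $(\alpha,\beta)$ by the invertible substitution

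$$
p_k=\alpha_k+(W\beta)_k,\qquad \hat p_k=p_k+\eta\beta_k .
$$

For $0<\varepsilon<1$, we define the data of (P) by

$$
B^Tp=(\varepsilon\alpha,\beta),\qquad f_k=1,\quad \hat f_k=1+\eta,\qquad g=(1,\dots,1),\qquad \hat d_k=d_k . \tag{4.1}
$$

Four units, the *seeds*, have $d_k(t)=\pm0.9\,|t-t_i|$, $i=1,2$, and their rows in $W$ vanish. For the other units, $d_k=0$. The nondegeneracy assumption holds.

For a seed, let $b_k(j)=\pm0.9\,\gamma(j-j_i)$, and call $j_i\pm1$ its *peak*. For the other units, let $b_k=0$. By Lemma 3.1, $D\Pi d_k=b_k+O(h^2)$. Although $|d_k'|<1$, the slope of the projection exceeds 1 on one cell:

$$
1.080<b_k<1.081\ \text{ at the peak},\qquad b_k<0.913\ \text{ elsewhere}. \tag{4.2}
$$

A set $T$ is described by the sets of cells $E_k$ and $F_k$ on which it contains the components $p_k$ and $\hat p_k$, respectively. We only consider sets with $F_k\subset E_k$, and we say that unit $k$ *fires* on $F_k$. In place of the unknowns $\mu_k,\hat\mu_k$ in (3.2), we use $a_k,v_k$, defined by

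$$
\hat\mu_k=v_k/\eta,\qquad \mu_k=\varepsilon^2a_k-v_k/\eta . \tag{4.3}
$$

They are supported on $E_k$ and $F_k$, respectively.

The purpose of (4.1) is to make $\alpha$ cheap. A unit that fires must use the expensive variable $\beta_k$, which the other units feel through $W$. They respond with their own $\alpha$, so almost nothing is transmitted back. The next lemma makes this precise. A set of cells is *sparse* if distinct elements differ by at least 18.

LEMMA 4.1. *Suppose that each $E_k$ consists of interior cells, and that either $E_k$ is sparse, or $E_k$ consists of three consecutive cells and $F_k$ is empty. Then there are unique $\bar v_k$ and $\bar a_k$, supported on $F_k$ and $E_k$, such that*

$$
r*\bar v_k=1\ \text{ on }F_k,\qquad y_k=1\ \text{ on }E_k, \tag{4.4}
$$

*where $y_k:=b_k+r*\bar a_k+\sum_lW_{kl}\,r*\bar v_l$. If $\varepsilon$ and $h$ are small, then $p=P(T)$ satisfies* (3.2), *$|p-d|_\infty=O(h)$, and*

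$$
(a_k,\ v_k,\ Dp_k,\ D\hat p_k)=(\bar a_k,\ \bar v_k,\ y_k,\ y_k+\eta\,r*\bar v_k)+O(\varepsilon^2+h^2)
$$

*in the maximum norm. The constants and the required smallness depend only on $W$.*

*Proof.* For a sparse set $E$, the matrix $(r(i-j))_{i,j\in E}$ differs from the identity by less than $3\cdot10^{-10}$ in norm. For three consecutive cells, it is a fixed matrix with determinant $0.30\ldots$. The system (4.4) is block triangular, with these matrices on the diagonal. Hence its inverse is bounded independently of $T$ and $N$.

In the coordinates $(\alpha,\beta)$, the first equation in (3.2) becomes

$$
\alpha_k=\Pi d_k+Za_k,\qquad \beta=Z(v+\varepsilon^2W^Ta). \tag{4.5}
$$

In the second equation, subtract the row for $p_k$ from the row for $\hat p_k$ and divide by $\eta$. We obtain

$$
\begin{aligned}
D\beta_k+\frac\tau\eta\Bigl(\frac{2v_k}\eta-\varepsilon^2a_k\Bigr)&=1&&\text{on }F_k,\\
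D\alpha_k+(WD\beta)_k+\tau\Bigl(\varepsilon^2a_k-\frac{v_k}\eta\Bigr)&=1&&\text{on }E_k.
\end{aligned}\tag{4.6}
$$

Insert (4.5) in (4.6). By Lemma 3.1, the matrix and the right side of the resulting system for $(v,a)$ differ from those of (4.4) by $O(\varepsilon^2+h^2)$. A Neumann series shows that its inverse is uniformly bounded, and that $(v,a)-(\bar v,\bar a)=O(\varepsilon^2+h^2)$.

The estimates for $p$ and its slopes now follow from (4.5) and Lemma 3.1. Since $|d|_\infty\le3/4$, the endpoint inequalities defining $K$ are strict for small $h$. Thus $p=P(T)$. □

The constants in this proof are bounded by a fixed polynomial in $\sum|W_{kl}|$. For rational $W$, we can therefore compute a rational $\varepsilon$ such that the errors $O(\varepsilon^2+h^2)$ are below $10^{-4}$ for all large $N$. We fix such an $\varepsilon$.

Call $T$ *regular* if each $E_k$ is a sparse set of interior cells and

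$$
\sum_l|W_{kl}|\,1_{F_l}(j)\le3\qquad\text{for all } k \text{ and } j. \tag{4.7}
$$

The *input* to unit $k$ is

$$
s_k=b_k+\sum_lW_{kl}\,r*1_{F_l}.
$$

LEMMA 4.2. *Let $N$ be large, let $T$ be regular, and let $E_k^+,F_k^+$ describe $\Phi(T)$.*

(i) *If $E_k$ is empty and $s_k$ has no value in $(0.95,1.05)$, then $E_k^+=F_k^+=\{j:s_k(j)\ge1.05\}$.*

(ii) *If $s_k=0$, then $E_k^+=F_k$ and $F_k^+$ is empty.*

(iii) *If $k$ is a seed and $E_k$ consists of its peak, then $E_k^+=E_k$ and $F_k^+$ is empty.*

*In each case, both components of unit $k$ satisfy*

$$
|\mu|\ge\varepsilon^2/20\ \text{ on }T,\qquad |Dp-f|\ge1/100\ \text{ off }T. \tag{4.8}
$$

*Proof.* By sparseness, $|\bar v_k-1_{F_k}|_\infty<10^{-9}$. Relation (4.7) gives $|s_k|_\infty<11$, and then $|\bar a_k-(1-s_k)1_{E_k}|_\infty<10^{-7}$. By Lemma 4.1, the following relations hold with errors below $10^{-3}$:

$$
\begin{gathered}
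v_k\approx1_{F_k},\qquad a_k\approx(1-s_k)1_{E_k},\\
Dp_k\approx s_k+r*\bigl((1-s_k)1_{E_k}\bigr),\qquad
D\hat p_k\approx s_k+r*\bigl((1-s_k)1_{E_k}\bigr)+\eta\,r*1_{F_k}.
\end{gathered}\tag{4.9}
$$

We apply Lemma 3.2, recalling that the two thresholds are 1 and 1.02.

In case (i), both slopes are within $10^{-3}$ of $s_k$, and the assertion follows.

In case (ii), (4.3) gives $\hat\mu_k>49$ and $\mu_k<-48$ on $F_k$. For any sparse set $E$, we have $r*1_E<0.171$ off $E$. Hence on $E_k\setminus F_k$ we have $D\hat p_k<1.005$, while $\mu_k=\varepsilon^2a_k>\varepsilon^2/2$. Off $E_k$, both slopes are below $0.2$.

In case (iii), $a_k<-0.07$ at the peak, so $\mu_k<-0.07\varepsilon^2$ there. If the seed fires, then $\hat\mu_k>49$ at the peak. Otherwise $D\hat p_k<1.005$ there. By (4.2), both slopes on every other cell are at most

$$
0.913+(0.634)(0.081)+(0.02)(0.17)+0.001<0.97 .
$$

These inequalities also give (4.8). □

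Thus a unit at rest fires where its input is large. If it is not a seed and the input then vanishes, it spends one iteration recovering and returns to rest.

## 5. Cellular automata.

By an *automaton* we mean a finite alphabet $\Sigma$ containing a blank 0, two nonblank letters $\sigma_1,\sigma_2$, and a map $\phi:\Sigma^2\to\Sigma$ with $\phi(0,0)=0$.

Given $M\ge2$, generation $\ell$ assigns a letter $\xi^\ell_i$ to each integer site $i\equiv\ell\pmod 2$. Initially $\xi^0_0=\sigma_1$, $\xi^0_{2M}=\sigma_2$, and the other sites are blank. Thereafter,

$$
\xi^{\ell+1}_i=\phi(\xi^\ell_{i-1},\xi^\ell_{i+1}).
$$

The automaton is *confined* if, for every $M$, all nonblank sites stay in $[-1,2M+1]$. Its *lifetime* $\Lambda(M)$ is the index of the first entirely blank generation, or $\infty$ if there is none.

THEOREM 5.1. *For every confined automaton, one can compute rational data for* (P) *such that*

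$$
\kappa(27M,p^0)=11\Lambda(M)+4
$$

*for all sufficiently large odd $M$ and all $p^0$ with $S(p^0)$ empty.*

*Proof.* We group the units in pairs $Y=(Y^-,Y^+)$, and say that $Y$ *fires at* $j$ if $Y^-$ fires on cell $j-1$ and $Y^+$ fires on cell $j+1$. Pairs are needed because $r$ is even, so that one unit cannot distinguish left from right. The pairs are:

- $\mathrm{Seed}_1$ and $\mathrm{Seed}_2$, where $\mathrm{Seed}_i^\pm$ has $d_k=\pm0.9|t-t_i|$;
- $\mathrm{Hold}(\sigma)$ for $\sigma\ne0$, of *phase* 0;
- $\mathrm{Right}(\sigma,m)$ and $\mathrm{Left}(\sigma,m)$ for $\sigma\neq0$ and $1\le m\le9$, of phase $m$;
- $\mathrm{Meet}(\sigma,\sigma')$ for $(\sigma,\sigma')\ne(0,0)$, of phase 10.

We write $\mathrm{Right}(\sigma,0)=\mathrm{Left}(\sigma,0)=\mathrm{Hold}(\sigma)$, and call $W_{kl}$ the weight that $k$ receives from $l$. All weights not listed below are zero.

*Motion.* From the two units $(Y^-,Y^+)$ of $Y=\mathrm{Right}(\sigma,m-1)$, the unit $\mathrm{Right}(\sigma,m)^-$ receives the weights $(-1,-1)$, and $\mathrm{Right}(\sigma,m)^+$ receives $(1,-2)$. If $Y$ fires at 0, the resulting inputs are, to three places,

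| $j$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $-r(j+1)-r(j-1)$ | $0.679$ | $-1.170$ | $1.268$ | $-1.170$ | $0.679$ |
| $r(j+1)-2r(j-1)$ | $-0.543$ | $0.660$ | $0.634$ | $-1.830$ | $1.222$ |

Each further step outward multiplies the value by $-\rho$. The large values occur on cells 0 and 2, which corresponds to firing at 1.

Symmetrically, from the two units of $\mathrm{Left}(\sigma,m-1)$, the unit $\mathrm{Left}(\sigma,m)^-$ receives $(-2,1)$ and $\mathrm{Left}(\sigma,m)^+$ receives $(-1,-1)$.

*Logic.* The remaining weights join units with the same superscript. For nonblank $\sigma$ and $\sigma'$:

- $\mathrm{Meet}(\sigma,\sigma')$ receives $0.6$ from $\mathrm{Right}(\sigma,9)$ and $0.6$ from $\mathrm{Left}(\sigma',9)$.
- $\mathrm{Meet}(\sigma,0)$ receives $1.2$ from $\mathrm{Right}(\sigma,9)$ and $-1.2$ from every $\mathrm{Left}(\cdot,9)$.
- $\mathrm{Meet}(0,\sigma')$ receives $1.2$ from $\mathrm{Left}(\sigma',9)$ and $-1.2$ from every $\mathrm{Right}(\cdot,9)$.
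- $\mathrm{Hold}(\sigma)$ receives $1.2$ from each Meet pair whose two letters are mapped to $\sigma$ by $\phi$, and from $\mathrm{Seed}_i$ if $\sigma_i=\sigma$.

This defines $W$, and § 4 supplies the data.

Identify site $i$ with cell $j_1+9i$. We claim that the firing in $T^\nu$ is exactly as follows, where $\ell\ge0$.

(a) For $\nu=1$, $\mathrm{Seed}_i$ fires at $j_i$, $i=1,2$.

(b) For $\nu=11\ell+2+m$ with $0\le m\le9$, and for each site $i$ with $\sigma=\xi_i^\ell\ne0$, $\mathrm{Right}(\sigma,m)$ fires at $j_1+9i+m$ and $\mathrm{Left}(\sigma,m)$ fires at $j_1+9i-m$.

(c) For $\nu=11\ell+12$, and for each site $i$ of generation $\ell+1$ whose two predecessors are not both blank, $\mathrm{Meet}(\xi^\ell_{i-1},\xi^\ell_{i+1})$ fires at $j_1+9i$.

We also claim that for $\nu\ge1$, the set $E_k^\nu$ consists of the peak if $k$ is a seed, while $E^\nu_k=F_k^\nu\cup F_k^{\nu-1}$ for the other units.

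The sets just described are regular for large $M$. Indeed, each $E_k^\nu$ lies in one residue class modulo 18. By confinement it also lies in $[j_1-19,j_2+19]$, and these cells are interior. The sum in (4.7) is at most $2.4$, since a site carries only one letter.

We prove the claims by induction. Since $T^0$ is empty, (4.2) and Lemma 4.2(i) give the case $\nu=1$. From then on, Lemma 4.2(iii) governs the seeds.

Consider a unit of phase $m$. Its set $E_k^\nu$ is empty unless $\nu-2\equiv m$ or $m+1\pmod{11}$, and its input vanishes unless $\nu-2\equiv m-1$. Outside the last case, Lemma 4.2(ii) gives the required transition.

When $\nu-2\equiv m-1$, the set $E_k^\nu$ is empty, and the input is a sum of profiles whose centers lie in one residue class modulo 18. For a Right or Left unit, the profile is a row of the table or its reflection. For a Meet or Hold unit with superscript $\pm$, it is $\lambda\,r(j\mp1)$, where $\lambda\in\{1.2,\,0.6,\,0,\,-1.2\}$ is the total weight from the pairs firing at that center. By the choice of weights, $\lambda=1.2$ precisely when (b) or (c) calls for the unit to fire next.

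Thus each profile is at least $1.2$ on the cell, if any, where the unit should fire, and at most $0.77$ elsewhere. At a given cell, all centers except a nearest one are at distance at least 9, and together they contribute less than $10^{-3}$. Lemma 4.2(i) completes the induction.

Let $T^*$ be the set in which nothing fires, $E_k$ consists of the peak for each seed, and every other $E_k$ is empty. By Lemma 4.2, $\Phi(T^*)=T^*$. Hence $p_h=P(T^*)$ and $S(p_h)=T^*$.

If $\Lambda=\Lambda(M)$ is infinite, some pair fires for every $\nu\ge1$, so $\kappa=\infty$. Otherwise, some pair fires exactly when $1\le\nu\le11\Lambda+1$. The last Meet units recover at $\nu=11\Lambda+2$, and $T^\nu=T^*$ for the first time at $\nu=11\Lambda+3$. By (4.9), a Meet component of $p^{11\Lambda+3}$ has a slope near 1, whereas the slopes of that component of $p_h$ are near 0. The first iterate equal to $p_h$ is therefore $p^{11\Lambda+4}$. □

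## 6. Lower bounds.

We first examine the coarse mesh initial guess.

LEMMA 6.1. *For the problem in Theorem* 5.1, *let $M$ be a sufficiently large odd multiple of 3, and let $T=S(p_{3h})$, computed on the fine mesh. Then $\Phi(T)$ is empty, and* (4.8) *holds for every component.*

*Proof.* On the coarse mesh, $S(p_{3h})$ is the set $T^*$ for that mesh. The coarse cell containing $t_i$ is the union of the fine cells $j_i-1$, $j_i$ and $j_i+1$. Hence nothing fires in $T$, the seeds have $E_k=j_i\pm\{2,3,4\}$, and the other $E_k$ are empty.

Lemma 4.1 applies with $\bar v=0$. For a unit that is not a seed, both slopes are near 0. For a seed, we may take the plus sign by symmetry and measure cells from $j_i$. The system (4.4) is

$$
\begin{pmatrix}1&r(1)&r(2)\\ r(1)&1&r(1)\\ r(2)&r(1)&1\end{pmatrix}\bar a_k
=\begin{pmatrix}1-0.9\gamma(2)\\1-0.9\gamma(3)\\1-0.9\gamma(4)\end{pmatrix},
$$

with solution $(0.522,\,0.714,\,0.468)$ to three places. Thus $\mu_k>0.4\varepsilon^2$ and $D\hat p_k<1.005$ on $E_k$.

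To three places, $r*\bar a_k$ equals $-0.231$ on cell 1 and $-0.199$ on cell 5. Each further step outward multiplies it by $-\rho$. By (4.2), $y_k<0.86$ on cell 1, and $y_k<0.913+0.063$ on the remaining cells outside $E_k$. Lemma 3.2 completes the proof. □

We now prove Theorem 2.1. Choose an integer $b\ge\omega^{54}$. A bounded machine, as defined in the Appendix, can count in base $b$ on $M-1$ squares and halt on overflow. By Lemma A.1, there is a confined automaton with

$$
\omega^{27M}\le b^{M-1}\le\Lambda(M)<\infty .
$$

For the guesses (i) and (ii), $S(p^0)$ is empty by nondegeneracy, so $\kappa=11\Lambda(M)+4$. For the guess (iii), Lemma 6.1 gives $\kappa=11\Lambda(M)+5$. The upper bound was noted in § 2.

It remains to perturb the data. For every set $T$ occurring in these runs, (3.2) is a linear system for $\mu$. Its matrix is the restriction to $T$ of $(BB^T)^{-1}DZ+\tau I$, and its right side is the restriction of $f-D\Pi d$. By the proof of Lemma 4.1 and the fixed substitution (4.3), the inverse matrix is bounded independently of $T$ and $N$.

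By Lemma 3.1, a small change in $B$, $f$, $g$ and $d$ changes this matrix and right side by small amounts in the maximum norm, uniformly in $T$ and $N$. The same is then true of $\mu$, $p$ and $Dp$. The margins in (4.8) and in the endpoint inequalities do not depend on $N$. Hence the sequence of sets $T^\nu$ is the same throughout one neighborhood of the data, for all large odd $M$. □

Next we prove Theorem 2.2. Suppose that (a) holds. By enlarging the tape alphabet, we obtain a bounded machine that decides whether $M\in X$. Let it halt if $M\in X$ and loop otherwise. Lemma A.1 and Theorem 5.1 give (b).

Conversely, fix rational data. Termination can be decided by following $T^\nu$ for $2^{nN}+1$ steps and checking whether two consecutive sets agree. Two such sets and a counter occupy $O(N)$ bits, so it suffices to compute $\Phi(T)$ in space $O(N)$.

To do this, try the $2^{2n}$ choices of binding endpoint constraints. Testing the Kuhn–Tucker conditions, and then membership in $\Phi(T)$, requires only the signs of affine functions of the solution to a nonsingular linear system. By Cramer's rule, each sign is determined by two integer determinants of order $O(N)$. Their entries have $O(\log N)$ bits and can be recomputed from $T$ and $N$ when needed. An integer determinant with input length $m$ is computable in work space $O(\log^2m)$; see [3]. Since finitely many exceptional $M$ do not affect (a), the proof is complete. □

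For Corollary 2.3, take any Turing machine, and let $X$ be the set of odd $M$ such that it does not halt within $M$ steps on a blank tape. The construction of (P) in the proof of Theorem 2.2 is effective. The algorithm terminates for all large odd $M$ if and only if the given machine never halts, and this is undecidable. □

*Remark.* The corners of $d$ and the arithmetic condition on $N$ serve only to start the automaton. Set $d=0$, so that (P) has constant data and $p_h=0$. Lemmas 4.1 and 4.2(i), (ii) then hold for every large $N$, with $b_k=0$.

Take $M=\lfloor N/27\rfloor$ and $j_1=\lceil N/6\rceil$. For each of the four pairs $(k,j)$ such that unit $k$ fires on cell $j$ in (b) with $\ell=m=0$, give $p_k^0$ and $\hat p_k^0$ the value $2h$ at the node $jh$. Let all other nodal values be zero. The induction in § 5 then yields $\kappa(N,p^0)=11\Lambda(M)+2$. So on every sufficiently fine uniform mesh, changing eight coefficients of the exact solution by $2h$ can cost exponentially many iterations.

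## 7. Control constraints.

We now prove Theorem 2.4 by attaching an oscillator that runs as long as some unit fires. Begin with the unperturbed problem from the proof of Theorem 2.1. Fix one seed $k_0$, and define $e\in R^n$ by

$$
e\cdot x=x_{k_0}+\sum_k\hat x_k .
$$

Add $\frac12\|z+15\|^2+\frac12\|w\|^2$ to the cost, and impose

$$
z'=\tfrac12z+w-\theta\,e\cdot x,\qquad z(0)=z(1),\qquad 2\le w\le7,
$$

where $\theta>0$ is a small constant independent of $N$.

The multiplier $\pi$ for the new equation satisfies $\pi(0)=\pi(1)$. Up to a constant, the negative of the dual functional is

$$
\tfrac12\|(p'-\theta\pi e-f)_+\|^2+\tfrac12\|B^T(p-d)\|^2+\tfrac12\|\pi'+\tfrac12\pi-15\|^2+\int_0^1l(\pi)\,dt .
$$

Here $l'(\pi)$, the control associated with $\pi$, is the point of $[2,7]$ nearest to $\pi$. The primal functions associated with $(p,\pi)=(d,6)$ are $x=u=0$, $z=-12$ and $w=6$. They are feasible and minimize the Lagrangian, so $w^*=6$.

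Call an iterate *low*, *middle* or *high* if, on all of $[0,1]$, we have $\pi<2$, $2<\pi<7$ or $\pi>7$, respectively. Suppose that an iterate has one of these types, and that the set where $p'-\theta\pi e\ge f$ is the set $T=T^\nu$ from § 5. We compute the next iterate $(p,\pi)$, ignoring at first the endpoint inequalities for $p$.

Let $x$ now denote the function equal to $p'-\theta\pi e-f$ on $T$ and to zero off $T$. Stationarity with respect to $\pi$ means that

$$
\int_0^1(\pi'q'+\tfrac14\pi q)\,dt=\int_0^1(\tfrac{15}2-w+\theta\,e\cdot x)\,q\,dt
$$

for all periodic splines $q$, where $w=2$, $\pi$ or $7$ according to the type. Therefore $\pi=\pi_0+\theta\zeta$, where

$$
\pi_0=22\ \text{(low)},\qquad \pi_0=6\ \text{(middle)},\qquad\pi_0=2\ \text{(high)},
$$

and

$$
\int_0^1(\zeta'q'+\lambda\zeta q)\,dt=\int_0^1(e\cdot x)\,q\,dt .
$$

Here $\lambda=5/4$ in the middle case, and $\lambda=1/4$ otherwise. Taking $q=1$, and then taking $q$ equal to $\zeta$ minus its mean, gives

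$$
\Bigl|\zeta-\lambda^{-1}\int_0^1e\cdot x\,dt\Bigr|_\infty\le\|\zeta'\|\le\int_0^1|e\cdot x|\,dt. \tag{7.1}
$$

Define $\mu$ by letting $-\tau\mu$ be the cellwise mean of $x$. By (7.1), $\zeta$ varies by $O(h^{1/2})|x|_\infty$ on a cell. Consequently, for small $h$,

$$
|x+\tau\mu|_\infty=O(h^{1/2})\,\tau|\mu|_\infty,\qquad|\zeta|_\infty=O(\tau)|\mu|_\infty . \tag{7.2}
$$

Stationarity with respect to $p$ gives (3.2), with $f$ replaced by the cellwise mean of $f+\theta\pi e$. This changes the right side of (4.6) by $O(\theta)(1+\tau|\mu|_\infty)$. The inverse of that system is uniformly bounded. Hence $\mu$ remains bounded, and $a$, $v$, $\mu$ and $Dp$ change by $O(\theta)$. Again $|p-d|_\infty=O(h)$, so the endpoint inequalities hold.

Choose $\theta$ small relative to the margins in (4.8), and then take $N$ large. By (7.2), each component of $p'-\theta\pi e-f$ has, throughout each cell, the sign that $Dp-f$ had in § 5. Thus the new set is $T^{\nu+1}$.

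Since $\pi=\pi_0+O(h^2)$, a low iterate is followed by a high one, and a middle iterate by a middle one. Consider a high iterate with $\nu\ge1$, and set

$$
m_+=\int_0^1x_{k_0}\,dt,\qquad m_-=-\int_0^1\sum_k\hat x_k\,dt .
$$

By (4.3), (4.9) and (7.2), $0<x_{k_0}\le51\tau$ on the peak of $k_0$, and $\hat x_k\le-49\tau$ on $F_k$. These functions vanish elsewhere. Hence (7.1) yields

$$
3m_+-5m_-\le\zeta\le5m_+-3m_- .
$$

If some pair fires, then $m_-\ge98\tau h$ and $m_+\le51\tau h$. So $\zeta<0$, and the next iterate is low. If nothing fires, then $m_-=0<m_+$. So $\zeta>0$, and the next iterate is middle.

The initial guess zero is low, and $T^0$ is empty. Some pair fires for $1\le\nu\le11\Lambda(M)+1$. By induction, the iterates alternate between low and high through $\nu=11\Lambda(M)+2$, which exceeds $\omega^N$. During this time $w^\nu$ is identically 2 or 7, while $w^*=6$.

By step $11\Lambda(M)+4$, the iterate is middle and its set is $T^*$. This partition reproduces itself, so the following iterate solves the discrete dual problem. □

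## Appendix. Bounded machines.

A *bounded machine* is a deterministic one-tape Turing machine that is started, for $M\ge2$, with distinct end markers on squares 0 and $M$, blanks elsewhere, and its head on square 0. It never leaves $[0,M]$, and it neither erases nor creates a marker. Its only input is the length of its tape. The following construction is standard; compare [15].

LEMMA A.1. *From a bounded machine, one can construct a confined automaton such that $\Lambda(M)$ is finite if and only if the machine halts on the tape $[0,M]$. Moreover, $\Lambda(M)$ is at least the number of steps taken by the machine.*

*Proof.* Modify the machine so that, instead of halting, it moves to the right marker and then sweeps left, erasing every square, including the markers. Its head disappears after erasing square 0.

Let $\Sigma_0$ consist of the tape symbols, with the blank denoted by 0, together with letters recording a tape symbol and the state of a head on that square. One step of the modified machine replaces each letter by a function $\psi$ of that letter and its two neighbors, and $\psi(0,0,0)=0$. Initially, only squares 0 and $M$ are nonblank. Let $\sigma_1$ and $\sigma_2$ be their letters.

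Form $\Sigma$ by adjoining to $\Sigma_0$ a new letter $[\sigma,\sigma']$ for each ordered pair in $\Sigma_0$, except that $[0,0]$ is identified with 0. For $\sigma,\sigma',\sigma''\in\Sigma_0$, define

$$
\phi(\sigma,\sigma')=[\sigma,\sigma'],\qquad
\phi([\sigma,\sigma'],[\sigma',\sigma''])=\psi(\sigma,\sigma',\sigma''),
$$

and let $\phi=0$ in all other cases. The two formulas overlap only at $\phi(0,0)=0$.

By induction, $\xi^{2\ell}_{2i}$ is the letter on square $i$ after $\ell$ steps, and the odd generations record adjacent pairs. Hence the nonblank sites stay in $[-1,2M+1]$, and a generation is entirely blank exactly when the head has disappeared. □
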